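# On the Decomposition of Inputs to MISO Optical Intensity Channels: A Proof by One Tridiagonal System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the decomposition theorem of Chen, Li, Zhang, Zhang and Zhou for multiple-input single-output (MISO) optical intensity channels under per-antenna constraints. The theorem characterizes the random variables that are a given convex combination of $[0,1]$-valued random variables with given means, and shows that the components can be taken comonotonic. The original proof extracts the components one at a time. We obtain all of them from one explicit tridiagonal linear system, which we verify by a minimum principle and two telescoping identities. No induction, separation argument, or coupling theorem is used. The companion theorem, in which the means are only bounded from above, follows in a few lines.

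**Index terms:** Comonotonicity, convex order, minimum principle, optical intensity channel, per-antenna intensity constraint, stop-loss transform.

## 1 Introduction

In optical wireless communication with intensity modulation, each transmitter emits a nonnegative signal whose peak and mean are limited. The capacity of the resulting optical intensity channel (OIC) was studied in [2] for one transmitter, and in [3] for several transmitters sharing an average-intensity budget. Chen, Li, Zhang, Zhang and Zhou [1] treated the MISO channel in which each transmitter has its own budget; see [4] for several receivers. The capacity analysis in [1] rests on a decomposition theorem [1, Theorem 1]. It describes, by finitely many stop-loss inequalities, the signals that the transmitters can jointly produce.

The hard part of that theorem is the sufficiency of the inequalities. The only written proof known to us is the one in [1, Secs. 6.1–6.2]. It removes one transmitter at a time, locates a threshold by the intermediate value theorem, computes the stop-loss transform of the remainder, and recovers the induction hypothesis by a case analysis.

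One can also assemble a proof from general results. One route combines Strassen's martingale coupling theorem [5] with the comonotonic improvement theorem [6], [7]. Another cuts the signal into layers and applies the weighted form of the Hardy–Littlewood–Pólya majorization theorem [8], which is proved, for example, by a recursive construction in [9]. Both routes leave the existence problem to the quoted theorems. We instead give a formula for the components and check it directly.

The contributions are the following.

1. *Prescribed means:* We prove all four equivalences of [1, Theorem 1]; see Theorem 1. The whole construction is in Proposition 1, whose proof quotes no other result.
2. *Bounded means:* We deduce [1, Theorem 2] from the same proposition with no further estimate; see Theorem 2.
3. *Signaling:* For $n$ transmitters with prescribed, sorted means and a feasible signal, the components are computed from $n-1$ stop-loss values in $O(n)$ arithmetic operations per symbol, without root finding; see Algorithm 1.

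The two theorems are due to [1], as are the merging of transmitters with equal means and the arguments for the easy implications. The layers in (7) below appear in [3] and [1, Proposition 6].

Our tools also have precedents. It is classical that the identity plus a graph Laplacian has a doubly stochastic inverse [10], [11], and we reprove the weighted version that we need. The coefficients in (5) are ratios of a stop-loss gap to a probability mass. They are a discrete analogue of the formulas with which Cox, Hobson and Obłój [12] and Carr and Nadtochiy [13] fit a diffusion to a given law at an exponential time. A related use of an implicit finite-difference step is due to Andreasen and Huge [14]. What we add is the observation that one such step, applied to the layers, solves the decomposition problem, including the peak constraints and comonotonicity.

Sec. 2 states the problem and the idea, and Sec. 3 collects definitions. The theorems are stated in Sec. 4 and proved in Sec. 5. Sec. 6 treats signaling, and Sec. 7 concludes. Table 1 lists the notation.

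**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $(t)_+$ | $\max\{t,0\}$ |
| $\mathbf 0$, $\mathbf 1$ | Vectors of zeros and of ones |
| $\mathbf a\preccurlyeq\mathbf b$ | $a_k\le b_k$ for all $k$ |
| $\min\{\mathbf a,\mathbf b\}$ | Coordinatewise minimum |
| $Q_X$ | Left-continuous quantile function of $X$ |
| $I(\cdot\,;\cdot)$ | Mutual information |

## 2 Channel Model, Problem Formulation, and Outline

### 2.1 Channel Model

The output of the channel with $n\ge1$ transmitters is
$$Y=S+Z,\qquad S=\mathbf h^{\mathsf T}\mathbf X .$$
The input $\mathbf X$ takes values in $[0,1]^n$, the gains $h_k$ are positive with sum $1$, and the noise $Z\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X$. We fix a vector $\boldsymbol\alpha$ and label the transmitters so that
$$1\ge\alpha_1\ge\cdots\ge\alpha_n\ge0 .$$
Ties and the values $0$ and $1$ are allowed. In the terminology of [1], the equal-cost channel (EC-OIC) requires $\mathbb E[\mathbf X]=\boldsymbol\alpha$, and the bounded-cost channel (BC-OIC) requires $\mathbb E[\mathbf X]\preccurlyeq\boldsymbol\alpha$.

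### 2.2 Problem Formulation

The capacity is the supremum of $I(\mathbf X;Y)$ over admissible inputs. Since $I(\mathbf X;Y)=I(S;Y)$, the problem is to describe the random variables $S$ that admissible inputs produce. The answer involves the sums
$$H_k=\sum_{j\le k}h_j,\qquad T_k=\sum_{j>k}h_j\alpha_j,\qquad 0\le k\le n .\tag{1}$$
In [1] these are written $\mathsf H_{[k]}$ and $(1-\mathsf H_{[k]})\bar\alpha_k$.

### 2.3 Outline of Approach

- *Stage 1:* Produce $S$ by filling transmitters $1,2,\dots,n$ in that order. The peak constraints hold, but the transmitters after the $k$-th contribute $\mathbb E[(S-H_k)_+]$ on average, instead of $T_k$.
- *Stage 2:* Correct this by letting transmitter $k$ pass the amount $c_k(X_k-X_{k+1})$ to transmitter $k+1$, where $\mathbf X$ is the final input. The mean of this transfer is to be $c_k(\alpha_k-\alpha_{k+1})$, which dictates $c_k$.
- *Stage 3:* The stop-loss inequalities say exactly that $c_k\ge0$. Intensity therefore flows from a brighter transmitter to a dimmer one, and the inputs stay in $[0,1]$.

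## 3 Preliminaries

All scalar random variables in this section take values in $[0,1]$. The notions are those of [1, Sec. 3].

### 3.1 Stop-Loss Transform and Convex Ordering

The *stop-loss transform* of $S$ is the convex function
$$\pi_S(t)=\mathbb E[(S-t)_+]=\int_t^1\mathbb P\{S>u\}\,\mathrm du,\qquad t\in[0,1].$$
In particular, $\pi_S(0)=\mathbb E[S]$ and $\pi_S(1)=0$.

**Definition 1.** We write $S\le_{\rm cx}S'$ if $\mathbb E[S]=\mathbb E[S']$ and $\pi_S\le\pi_{S'}$ on $[0,1]$.

This is the stop-loss form of the usual convex order; see [1, Definition 2] and [15, Sec. 3.A].

### 3.2 Decomposability

**Definition 2.** Let $\mathbf a\in[0,1]^n$. We call $S$ *$(\mathbf h,\mathbf a)$-decomposable* if $S=\mathbf h^{\mathsf T}\mathbf X$ for a random vector $\mathbf X$ in $[0,1]^n$ with mean $\mathbf a$. We call $S$ *comonotonically* $(\mathbf h,\mathbf a)$-decomposable if $\mathbf X$ can moreover be chosen with values in a set that is totally ordered by $\preccurlyeq$.

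**Remark 1.** In [1, Definition 6], comonotonic components are written as $X_k=Q_{X_k}(U)$ for one uniform variable $U$. Our components will be $X_k=f_k(S)$ with $f_k$ continuous and nondecreasing, so that $Q_{X_k}=f_k\circ Q_S$. They therefore take that form under the usual representation $S=Q_S(U)$.

### 3.3 Maximally Convex Distribution

**Definition 3.** The random variable $\bar S_{\mathbf h,\boldsymbol\alpha}$ takes the values $H_0,H_1,\dots,H_n$ with respective probabilities $1-\alpha_1,\ \alpha_1-\alpha_2,\ \dots,\ \alpha_{n-1}-\alpha_n,\ \alpha_n$.

For $H_{k-1}\le u<H_k$ we have $\mathbb P\{\bar S_{\mathbf h,\boldsymbol\alpha}>u\}=\alpha_k$. Hence the stop-loss transform $\bar\pi$ of $\bar S_{\mathbf h,\boldsymbol\alpha}$ is affine on each interval $[H_{k-1},H_k]$, and
$$\bar\pi(H_k)=T_k,\qquad 0\le k\le n.\tag{2}$$

## 4 Conditions for Decomposability and Capacity Expressions

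Throughout, $\mathbf h$ and $\boldsymbol\alpha$ are as in Sec. 2.1.

### 4.1 Decomposition Results

**Theorem 1** ([1, Theorem 1]). *For a random variable $S$ in $[0,1]$ with mean $\mathbf h^{\mathsf T}\boldsymbol\alpha$, these four statements are equivalent:*

1. *$S$ is $(\mathbf h,\boldsymbol\alpha)$-decomposable;*
2. *$\pi_S(H_k)\le T_k$ for all $k\in[n-1]$;*
3. *$S\le_{\rm cx}\bar S_{\mathbf h,\boldsymbol\alpha}$;*
4. *$S$ is comonotonically $(\mathbf h,\boldsymbol\alpha)$-decomposable.*

*Proof:* See Sec. 5.2. ∎

The function $\beta\mapsto\mathbf h^{\mathsf T}\min\{\beta\mathbf 1,\boldsymbol\alpha\}$ is continuous and strictly increasing on $[0,\alpha_1]$, with range $[0,\mathbf h^{\mathsf T}\boldsymbol\alpha]$. So the vector $\mathbf a^\dagger$ in the next theorem is well defined.

**Theorem 2** ([1, Theorem 2]). *For a random variable $S$ in $[0,1]$ with mean at most $\mathbf h^{\mathsf T}\boldsymbol\alpha$, put $\mathbf a^\dagger=\min\{\beta\mathbf 1,\boldsymbol\alpha\}$, where $\beta\in[0,\alpha_1]$ is determined by $\mathbf h^{\mathsf T}\mathbf a^\dagger=\mathbb E[S]$. These three statements are equivalent:*

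1. *$S$ is $(\mathbf h,\mathbf a)$-decomposable for some $\mathbf 0\preccurlyeq\mathbf a\preccurlyeq\boldsymbol\alpha$;*
2. *$\pi_S(H_k)\le T_k$ for all $k\in[n-1]$;*
3. *$S$ is $(\mathbf h,\mathbf a^\dagger)$-decomposable.*

*Proof:* See Sec. 5.3. ∎

### 4.2 Equivalent Capacity Expressions

**Corollary 1** ([1, Corollaries 2 and 3]). *The capacity of the EC-OIC is the supremum of $I(S;S+Z)$ over the laws of $S$ on $[0,1]$ with $\mathbb E[S]=T_0$ and $\pi_S(H_k)\le T_k$ for all $k\in[n-1]$. The same holds for the BC-OIC with $\mathbb E[S]\le T_0$ in place of the equality.*

*Proof:* By Theorems 1 and 2, these are exactly the laws of $\mathbf h^{\mathsf T}\mathbf X$ for admissible $\mathbf X$. ∎

## 5 Derivation of Decomposition Results

### 5.1 The Tridiagonal Construction

**Proposition 1.** *Let $S$ take values in $[0,1]$ and have mean $\mathbf h^{\mathsf T}\boldsymbol\alpha$. Suppose that*
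$$\pi_S(H_k)\le T_k\quad\text{for every }k\in[n-1]\text{ with }\alpha_k>\alpha_{k+1}.\tag{3}$$
*Then there is a continuous map $\mathbf f:[0,1]\to[0,1]^n$, with nondecreasing coordinates, such that*
$$\mathbf h^{\mathsf T}\mathbf f(s)=s\ \text{ for all }s\in[0,1],\qquad \mathbb E[\mathbf f(S)]=\boldsymbol\alpha .\tag{4}$$

*Proof:* Transmitters with the same $\alpha_k$ will receive the same function, so we merge each such group into one transmitter whose gain is the sum of their gains. The sums (1) that remain between consecutive groups are exactly those in (3). We may thus assume $\alpha_1>\cdots>\alpha_n$.

Put $d_k=T_k-\pi_S(H_k)$. Then all $d_k$ are nonnegative, and $d_0=d_n=0$. Set
$$c_0=c_n=0,\qquad c_k=\frac{d_k}{\alpha_k-\alpha_{k+1}}\ge0,\quad k\in[n-1].\tag{5}$$
Define an $n\times n$ matrix $A$ and a vector $\boldsymbol\ell(s)$ of *layers* by
$$(A\mathbf x)_k=h_kx_k+c_{k-1}(x_k-x_{k-1})+c_k(x_k-x_{k+1}),\tag{6}$$
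$$\ell_k(s)=(s-H_{k-1})_+-(s-H_k)_+ ,\tag{7}$$
where the terms containing $c_0$ or $c_n$ are omitted. The matrix $A$ is symmetric, and $A\mathbf 1=\mathbf h$.

If $x_k$ is a smallest coordinate of $\mathbf x$, then (6) gives $(A\mathbf x)_k\le h_kx_k$. This proves the minimum principle
$$A\mathbf x\succcurlyeq\mathbf 0\ \Longrightarrow\ \mathbf x\succcurlyeq\mathbf 0.\tag{8}$$
Applying (8) to $\pm\mathbf x$ shows that $A\mathbf x=\mathbf 0$ forces $\mathbf x=\mathbf 0$. We can therefore define
$$\boxed{\ \mathbf f(s)=A^{-1}\boldsymbol\ell(s).\ }\tag{9}$$
There are three things to check.

- *Monotonicity and range.* The layers are continuous and nondecreasing, with $\boldsymbol\ell(0)=\mathbf 0$ and $\boldsymbol\ell(1)=\mathbf h=A\mathbf 1$. So $\mathbf f$ is continuous, with $\mathbf f(0)=\mathbf 0$ and $\mathbf f(1)=\mathbf 1$. It is nondecreasing by (8), applied to its increments.
- *Sum.* By symmetry of $A$, and since the layers telescope,
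$$\mathbf h^{\mathsf T}\mathbf f(s)=\mathbf 1^{\mathsf T}A\,\mathbf f(s)=\sum_{k=1}^n\ell_k(s)=s .$$
- *Means.* By (5), (6) and $T_{k-1}-T_k=h_k\alpha_k$,
$$(A\boldsymbol\alpha)_k=h_k\alpha_k-d_{k-1}+d_k=\pi_S(H_{k-1})-\pi_S(H_k)=\mathbb E[\ell_k(S)].$$
Hence $\mathbb E[\mathbf f(S)]=A^{-1}\mathbb E[\boldsymbol\ell(S)]=\boldsymbol\alpha$. ∎

### 5.2 Proof of Theorem 1

$1\Rightarrow2$. Let $S=\mathbf h^{\mathsf T}\mathbf X$ with $\mathbf X$ in $[0,1]^n$. The first $k$ summands total at most $H_k$ and the others are nonnegative, so
$$(S-H_k)_+\le\sum_{j>k}h_jX_j .\tag{10}$$
Take expectations.

$2\Rightarrow4$. Take $\mathbf X=\mathbf f(S)$ with $\mathbf f$ from Proposition 1. Its values lie in the totally ordered set $\mathbf f([0,1])$.

$4\Rightarrow1$. This holds by definition.

$2\Leftrightarrow3$. On each interval $[H_{k-1},H_k]$, the function $\pi_S$ is convex and $\bar\pi$ is affine. Thus $\pi_S\le\bar\pi$ on $[0,1]$ if and only if this holds at $H_0,\dots,H_n$. At $H_0$ and $H_n$ there is equality. At the other points, by (2), the inequalities are those of statement 2. ∎

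### 5.3 Proof of Theorem 2

$1\Rightarrow2$. Take expectations in (10) and use $\mathbf a\preccurlyeq\boldsymbol\alpha$.

$2\Rightarrow3$. The coordinates of $\mathbf a^\dagger$ are nonincreasing. If $a^\dagger_k>a^\dagger_{k+1}$, then $\alpha_{k+1}<\beta$, so $a_j^\dagger=\alpha_j$ for all $j>k$. For such $k$,
$$\pi_S(H_k)\le T_k=\sum_{j>k}h_ja_j^\dagger .$$
Proposition 1 therefore applies with $\mathbf a^\dagger$ in place of $\boldsymbol\alpha$.

$3\Rightarrow1$. Take $\mathbf a=\mathbf a^\dagger$. ∎

## 6 Signaling for the EC-OIC and the BC-OIC

Formula (9) tells each transmitter what to send.

**Algorithm 1** (Tridiagonal decomposition). Let $S$ be $(\mathbf h,\boldsymbol\alpha)$-decomposable.

1. Merge transmitters with equal $\alpha_k$, and form $A$ from (5) and (6).
2. When $S=s$, solve $A\mathbf x=\boldsymbol\ell(s)$. Every transmitter in the $k$-th group sends $x_k$.

The law of $S$ enters only through the values $\pi_S(H_k)$, $k\in[n-1]$. Since $A$ is tridiagonal and strictly diagonally dominant, Gaussian elimination without pivoting performs step 2 in $O(n)$ arithmetic operations. For a signal feasible for the BC-OIC, first replace $\boldsymbol\alpha$ by $\mathbf a^\dagger$. The resulting inputs generally differ from the greedy inputs of [1], but they produce the same $S$.

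**Example 1** (Maximally convex distribution). Let $\alpha_1>\cdots>\alpha_n$ and $S=\bar S_{\mathbf h,\boldsymbol\alpha}$. By (2), every $c_k$ vanishes, so $X_k=\ell_k(S)/h_k$. This is the binary input of [1, Proposition 6].

**Example 2** (Uniform distribution). Let $S$ be uniform on $[0,1]$, with $\mathbf h=(\tfrac13,\tfrac13,\tfrac13)^{\mathsf T}$ and $\boldsymbol\alpha=(\tfrac23,\tfrac12,\tfrac13)^{\mathsf T}$. Then $\pi_S(t)=(1-t)^2/2$, so $d_1=d_2=\tfrac1{18}$ and $c_1=c_2=\tfrac13$. Thus
$$A=\frac13\begin{pmatrix}2&-1&0\\-1&3&-1\\0&-1&2\end{pmatrix},\qquad
\mathbf f(s)=\frac38\begin{pmatrix}5&2&1\\2&4&2\\1&2&5\end{pmatrix}\boldsymbol\ell(s).$$
As $s$ increases, the input follows the polygonal path through $\mathbf 0$, $\tfrac18(5,2,1)^{\mathsf T}$, $\tfrac18(7,6,3)^{\mathsf T}$ and $\mathbf 1$. Substituting $\mathbb E[\boldsymbol\ell(S)]=\tfrac1{18}(5,3,1)^{\mathsf T}$ confirms that its mean is $\boldsymbol\alpha$.

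## 7 Conclusion

We have derived both decomposition theorems of [1], and hence its equivalent capacity expressions, from the formula $\mathbf X=A^{-1}\boldsymbol\ell(S)$. The slacks in the stop-loss inequalities determine the matrix $A$. Their values give the prescribed means, and their nonnegativity gives the peak constraints and comonotonicity.
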